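# A short proof of the interval enclosures of the Kantorovich cost, with a corrected upper bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Delanoue, Lhommeau and Lucidarme proposed two finite linear programs, built from interval data, to enclose the optimal cost of the Kantorovich problem. We analyse both with one explicit transport plan. This gives a short, self-contained proof that their lower bound is valid, and that it converges under their hypotheses: compact boxes, and continuous inclusion functions that are exact on points. It also gives an error estimate whose constants do not depend on the number of cells. Their upper bound is false as stated when the cell masses are overestimated. We give counterexamples and, for a cost bounded above, prove the bound with a correction term that cannot be improved in general.

**Keywords** Optimal transportation · Interval arithmetic · Linear programming · Transportation paradox

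## 1 Introduction

The transportation problem goes back to Monge, and its formulation in terms of measures to Kantorovich. Given probability measures $\mu$ on $X$ and $\nu$ on $Y$, and a cost $c$, it asks for

$$\mathcal T=\inf_{\pi\in\Gamma(\mu,\nu)}\int_{X\times Y}c\,d\pi, \tag{1}$$

where $\Gamma(\mu,\nu)$ is the set of *plans*, the probability measures with marginals $\mu$ and $\nu$.

Delanoue, Lhommeau and Lucidarme [5] cut $X$ and $Y$ into finitely many cells and enclose the masses and the cost on each cell by intervals. From these data they form two linear programs, with values $\underline{\mathcal T}$ and $\overline{\mathcal T}$. Their main result has three parts:

- (A) $\underline{\mathcal T}\le\mathcal T$ [5, Theorem 1].
- (B) $\underline{\mathcal T}\to\mathcal T$ as the mesh tends to zero, if $X,Y$ are boxes and the data come from continuous inclusion functions that are exact on points [5, Proposition 5].
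- (C) $\mathcal T\le\overline{\mathcal T}$ [5, Theorem 3].

Part (A) is immediate, and we keep its original argument. The work lies in (B) and (C), which both bound $\mathcal T$ from above. Our contribution is to treat them with a single formula. If the row and column sums of a matrix $p\ge0$ are at most the upper mass bounds $\overline\mu_i$ and $\overline\nu_j$, then

$$\gamma=\sum_{i,j}p_{ij}\,\frac{\mu|_{X_i}}{\overline\mu_i}\otimes\frac{\nu|_{Y_j}}{\overline\nu_j}$$

has marginals below $\mu$ and $\nu$, so it is part of a plan.

Section 2 fixes the data, and Section 3 proves (A) and (B) at full strength. Part (C) cannot be proved as stated, because it is false. Section 4 gives counterexamples and proves a sharp corrected form, which reduces to (C) when the masses are exact.

In [5], the proof of (B) passes through two auxiliary programs and Robinson's perturbation bounds [9]. The constants in such bounds depend on the program, whose size grows under refinement, and their uniformity is not discussed there. The argument for (C) uses the Kantorovich duality theorem. We need none of these tools. We also avoid weak compactness of measures, the usual route to stability results [11, Theorem 5.20], which gives no error estimate.

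Our ingredients have close precedents. Dubuc and Kagabo [6] studied related discretizations on the line, with convergence rates. With exact masses in the denominators, $\gamma$ is the block approximation of Carlier, Duval, Peyré and Schmitzer [3, Definition 2.9]. Bobrutsky and Moscovich [2] use the same lifting to bound transport costs on grids. Reducing a matrix and filling the deficit with a product is the rounding method of Altschuler, Weed and Rigollet [1, Algorithm 2 and Lemma 7]; see also [8].

The shortest quantitative proof of (B) that we can assemble from these works truncates the rows, truncates the columns of the result, completes the matrix, estimates its $\ell^1$ displacement, and lifts it to a plan. The simplification here is to divide by the *given upper bounds* during the lifting. The two truncations, their analysis and the intermediate matrices then disappear.

## 2 Interval data

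Throughout, $X$ and $Y$ are Borel subsets of Euclidean spaces, $\mu$ and $\nu$ are probability measures concentrated on them, and $c:X\times Y\to\mathbb R\cup\{+\infty\}$ is Borel. Lebesgue measure is denoted by $\lambda$.

### 2.1 Pavings and bounds

**Definition 1** A *$\mu$-paving* of $X$ is a finite cover of $X$ by Borel sets whose pairwise intersections are $\mu$-null.

Fix a $\mu$-paving $\{X_i\}$ of $X$ and a $\nu$-paving $\{Y_j\}$ of $Y$. This includes the setting of [5], where the measures are absolutely continuous and the intersections are $\lambda$-null. The data are real numbers such that

$$\underline\mu_i\le\mu(X_i)\le\overline\mu_i,\qquad \underline\nu_j\le\nu(Y_j)\le\overline\nu_j,\qquad \underline c_{ij}\le c\le\overline c_{ij}\ \text{ on }X_i\times Y_j. \tag{2}$$

Each statement assumes only the bounds that it involves. For instance, Theorem 1 allows costs that are unbounded above. No sign is imposed on $c$.

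Replacing $X_i$ by $(X\cap X_i)\setminus\bigcup_{k<i}X_k$, and likewise $Y_j$, changes no mass and preserves (2). When arguing from (2), we therefore assume that the pavings are partitions.

For matrices, write $\langle a,p\rangle=\sum_{i,j}a_{ij}p_{ij}$ and $|p|=\sum_{i,j}p_{ij}$.

### 2.2 Inclusion functions

A *box* is a product of compact intervals, identified with its pair of extreme corners.

**Definition 2** Let $F$ be a real function on a box $Z$. An *inclusion function* assigns to each box $B\subset Z$ a compact interval $[F](B)\supset F(B)$. We call it *regular* if its endpoints depend continuously on $B$ and $[F](\{z\})=\{F(z)\}$ for all $z\in Z$. We write $w_F(h)$ for the supremum of the widths of $[F](B)$ over boxes $B\subset Z$ of diameter at most $h$.

**Proposition 1** *A regular inclusion function has bounded endpoints, and $w_F(h)\to0$ as $h\to0$.*

*Proof* The corner pairs $(a,b)\in Z^2$ with $a\le b$ form a compact set, on which the endpoints are bounded and uniformly continuous. The width vanishes when $a=b$, and the diameter of the box is $\|b-a\|$. □

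## 3 Lower bound of the optimal cost

We first prove (A), then illustrate it, and finally prove (B).

### 3.1 Finite dimensional relaxation

The lower program of [5] is

$$\underline{\mathcal T}=\inf\Big\{\langle\underline c,p\rangle:\ p\ge0,\quad \underline\mu_i\le\sum_jp_{ij}\le\overline\mu_i,\quad \underline\nu_j\le\sum_ip_{ij}\le\overline\nu_j\Big\}. \tag{3}$$

**Theorem 1 (Relaxation)** *One has $\underline{\mathcal T}\le\mathcal T$.*

*Proof* For any plan $\pi$, the matrix $p_{ij}=\pi(X_i\times Y_j)$ has row sums $\mu(X_i)$ and column sums $\nu(Y_j)$. It is thus feasible, and $\underline{\mathcal T}\le\langle\underline c,p\rangle\le\int c\,d\pi$. □

### 3.2 An elementary example

Let $\mu=\nu$ be uniform on $[0,1]$ and let $c(x,y)=x+y$, so that $\mathcal T=1$. Take $n$ equal cells, exact masses and $\underline c_{ij}=(i+j-2)/n$. Every feasible matrix has cost $1-1/n$. Hence the error can be as large as the mesh, even for polynomial data.

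### 3.3 Convergence

The following lemma is the core of the paper. Put

$$L=\min_{i,j}\overline c_{ij},\qquad M=\max_{i,j}\overline c_{ij},\qquad \varepsilon=\sum_i\overline\mu_i+\sum_j\overline\nu_j-2.$$

**Lemma 1** *If $p\ge0$ satisfies $\sum_jp_{ij}\le\overline\mu_i$ for all $i$ and $\sum_ip_{ij}\le\overline\nu_j$ for all $j$, then*

$$\mathcal T\le\langle\overline c,p\rangle+M(1-|p|)+(M-L)\,\varepsilon. \tag{4}$$

*Proof* Let $\alpha_i=\mu|_{X_i}/\overline\mu_i$ and $\beta_j=\nu|_{Y_j}/\overline\nu_j$, with the convention $0/0=0$. Denote their masses by $u_i,v_j\in[0,1]$, and set

$$\gamma=\sum_{i,j}p_{ij}\,\alpha_i\otimes\beta_j.$$

The first marginal of $\gamma$ is $\gamma_1=\sum_{i,j}p_{ij}v_j\alpha_i\le\sum_i\overline\mu_i\alpha_i=\mu$. Likewise $\gamma_2\le\nu$. The deficits $\mu-\gamma_1$ and $\nu-\gamma_2$ have the same mass $r$, so

$$\pi=\gamma+(\mu-\gamma_1)\otimes(\nu-\gamma_2)/r$$

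is a plan (with $\pi=\gamma$ if $r=0$). Since $\pi\ge\gamma$ and $M-c\ge0$,

$$M-\mathcal T\ \ge\ \int(M-c)\,d\gamma\ \ge\ \sum_{i,j}(M-\overline c_{ij})\,p_{ij}u_iv_j. \tag{5}$$

Next, $1-u_iv_j\le(1-u_i)+(1-v_j)$ gives

$$\sum_{i,j}p_{ij}(1-u_iv_j)\le\sum_i\overline\mu_i(1-u_i)+\sum_j\overline\nu_j(1-v_j)=\varepsilon.$$

As $M-\overline c_{ij}\le M-L$, the right side of (5) is at least $M|p|-\langle\overline c,p\rangle-(M-L)\varepsilon$. This is (4). □

To measure the quality of the data, put

$$\omega=\max_{i,j}(\overline c_{ij}-\underline c_{ij}),\qquad \eta=\sum_i(\overline\mu_i-\underline\mu_i)+\sum_j(\overline\nu_j-\underline\nu_j),\qquad C=\max_{i,j}|\overline c_{ij}|.$$

**Theorem 2 (Error estimate)** *For any data satisfying all the bounds (2),*

$$0\le\mathcal T-\underline{\mathcal T}\le(1+\eta)\,\omega+3C\eta.$$

*Proof* The left inequality is Theorem 1. Let $p$ be feasible in (3). Both $|p|$ and $1$ lie between $\sum_i\underline\mu_i$ and $\sum_i\overline\mu_i$, so they differ by at most $\eta$. Also $\varepsilon\le\eta$. Lemma 1 gives

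$$\mathcal T\le\langle\underline c,p\rangle+(1+\eta)\omega+C\eta+2C\eta.$$

Take the infimum over $p$. □

Statement (B) is the special case in which interval arithmetic supplies the data.

**Corollary 1 (Convergence)** *Let $X,Y$ be boxes, let $\mu=f\lambda$ and $\nu=g\lambda$, and let $[f],[g],[c]$ be regular inclusion functions. Take $\lambda$-pavings of $X$ and $Y$ by sub-boxes of diameter at most $h$, with data*

$$[\underline\mu_i,\overline\mu_i]=[f](X_i)\,\lambda(X_i),\qquad[\underline\nu_j,\overline\nu_j]=[g](Y_j)\,\lambda(Y_j),\qquad[\underline c_{ij},\overline c_{ij}]=[c](X_i\times Y_j).$$

*Then $\underline{\mathcal T}\to\mathcal T$ as $h\to0$. If $w_f,w_g,w_c$ are $O(h)$, the error is $O(h)$.*

*Proof* The inclusion property, integrated over the cells in the case of $f$ and $g$, gives (2). Moreover,

$$\omega\le w_c(\sqrt2\,h),\qquad \eta\le\lambda(X)\,w_f(h)+\lambda(Y)\,w_g(h).$$

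By Proposition 1, both tend to $0$ and $C$ stays bounded. Apply Theorem 2. □

**Remark 1** The masses may also be enclosed by summing over a finer paving of each cell. The bound on $\eta$ is unchanged, and so is the conclusion. By Subsection 3.2, the order $h$ cannot be improved in general.

## 4 Upper bound of the optimal cost

The upper program of [5] is

$$\overline{\mathcal T}=\sup\Big\{\sum_i\varphi_i\overline\mu_i+\sum_j\psi_j\overline\nu_j:\ \varphi_i+\psi_j\le\overline c_{ij}\Big\}. \tag{6}$$

If $\sum_i\overline\mu_i\ne\sum_j\overline\nu_j$, the shifts $(\varphi+t,\psi-t)$ show that $\overline{\mathcal T}=+\infty$, and (C) is trivial. We therefore assume

$$\sum_i\overline\mu_i=\sum_j\overline\nu_j=1+e, \tag{7}$$

where necessarily $e\ge0$. To apply Lemma 1, we write (6) in matrix form. This is the classical duality of the finite transportation problem (see [7]). We recall the standard proof for completeness.

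**Lemma 2 (Finite duality)** *Under (7), $\overline{\mathcal T}$ is the minimum of $\langle\overline c,p\rangle$ over the matrices $p\ge0$ with row sums $\overline\mu_i$ and column sums $\overline\nu_j$.*

*Proof* These matrices form a nonempty compact set. Let $p$ be a minimizer. The objective of (6) equals $\sum_{i,j}(\varphi_i+\psi_j)p_{ij}$. It thus suffices to find a feasible pair with $\varphi_i+\psi_j=\overline c_{ij}$ whenever $p_{ij}>0$.

On vertices $a_i,b_j$, draw arcs $a_i\to b_j$ of length $\overline c_{ij}$, and arcs $b_j\to a_i$ of length $-\overline c_{ij}$ when $p_{ij}>0$. No cycle has negative length, since moving a small mass around it would improve $p$. So the least length $d(z)$ of a walk ending at a vertex $z$ is finite, the empty walk being allowed. Then $d(b_j)-d(a_i)\le\overline c_{ij}$, with equality when $p_{ij}>0$. Take $\varphi_i=-d(a_i)$ and $\psi_j=d(b_j)$. □

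### 4.1 Corrected finite dimensional bound

**Theorem 3 (Upper bound)** *Assume the upper bounds in (2), and (7). Then*

$$\mathcal T\le\overline{\mathcal T}+(M-2L)\,e. \tag{8}$$

*In particular, (C) holds if $e=0$ or $M\le2L$.*

*Proof* Apply Lemma 1 to the minimizer of Lemma 2, with $|p|=1+e$ and $\varepsilon=2e$. □

**Proposition 2 (Convergence)** *Assume (2) and (7). The right side of (8) exceeds $\mathcal T$ by at most $\omega+2(M-L)e$.*

*Proof* For a plan $\pi$, set

$$p_{ij}=\pi(X_i\times Y_j)+\big(\overline\mu_i-\mu(X_i)\big)\big(\overline\nu_j-\nu(Y_j)\big)/e,$$

omitting the last term if $e=0$. This matrix has row sums $\overline\mu_i$ and column sums $\overline\nu_j$. By Lemma 2, $\overline{\mathcal T}\le\int c\,d\pi+\omega+Me$. Take the infimum over $\pi$ and add $(M-2L)e$. □

In the setting of Corollary 1, condition (7) can be arranged by increasing the upper mass bounds on the side with the smaller total. Then $e$ is at most the original $\eta$, so the corrected upper bound also converges to $\mathcal T$.

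### 4.2 Two counterexamples

Both examples have absolutely continuous measures with compact supports and a continuous nonnegative cost. They satisfy every hypothesis of [5, Theorem 3].

**Example 1 (Quadratic cost)** On $X=Y=[0,1]$, take

$$c(x,y)=(x-y)^2,\qquad \mu=7(1-x)^6\,dx,\qquad \nu=7y^6\,dy.$$

The means are $1/8$ and $7/8$, so Jensen's inequality gives $\mathcal T\ge9/16$.

Cut both intervals at $1/2$ and bound all four masses by $1$. Take $\overline c_{11}=\overline c_{22}=1/4$ and $\overline c_{12}=\overline c_{21}=1$. The objective of (6) is $(\varphi_1+\psi_1)+(\varphi_2+\psi_2)\le1/2$. Hence $\overline{\mathcal T}\le1/2<\mathcal T$.

**Example 2 (Sharpness)** Fix $0<e<1$ and $0\le L\le M$. Let $X=Y$ be the union of $X_1=Y_1=[0,1]$ and $X_2=Y_2=[2,3]$. Let $c=L$ on $X_1\times Y_1$ and $X_2\times Y_2$, and $c=M$ elsewhere, with exact cost bounds. Take densities constant on each cell, with

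$$\mu(X_1)=\nu(Y_2)=\frac{1+e}2,\qquad \mu(X_2)=\nu(Y_1)=\frac{1-e}2,$$

and bound all four masses by $(1+e)/2$.

The diagonal matrix is optimal in Lemma 2, so $\overline{\mathcal T}=(1+e)L$. Every plan gives $X_1\times Y_2$ a mass of at least $\mu(X_1)-\nu(Y_1)=e$. Therefore

$$\mathcal T\ge L+(M-L)e=\overline{\mathcal T}+(M-2L)e,$$

and (8) is an equality. Whenever $M>2L$, statement (C) thus fails for arbitrarily small overestimates of the masses.

**Remark 2** The faulty step in [5] multiplies $\mu(X_i)\le\overline\mu_i$ and $\nu(Y_j)\le\overline\nu_j$ by potentials that may be negative. Behind the examples is the known *transportation paradox*: increasing supplies and demands can lower the optimal cost [10]. The cost matrices for which this never happens are characterized in [4].

**Remark 3** For the six-cell data of [5, Subsection 4.2], one has $L=0.028$, $M=1$ and $e=0.003$. The correction in (8) is then $0.002832$.

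## 5 Conclusion

Dividing by the upper mass bounds turns any feasible matrix into part of a transport plan. The resulting inequality (4) proves the convergence of the lower bound of [5] under its original hypotheses, with an explicit error estimate. It also gives the sharp correction to the upper bound. That correction uses only the data of the program, so a guaranteed enclosure requires no further optimization.

## References

1. J. Altschuler, J. Weed, P. Rigollet, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, Advances in Neural Information Processing Systems 30, 2017. arXiv:1705.09634.
2. J. Bobrutsky, A. Moscovich, *Quantization-based bounds on the Wasserstein metric*, arXiv:2506.00976, 2025.
3. G. Carlier, V. Duval, G. Peyré, B. Schmitzer, *Convergence of entropic schemes for optimal transport and gradient flows*, SIAM J. Math. Anal. 49, 2017. arXiv:1512.02783.
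4. V. G. Deĭneko, B. Klinz, G. J. Woeginger, *Which matrices are immune against the transportation paradox?*, Discrete Appl. Math. 130, 495–501, 2003.
5. N. Delanoue, M. Lhommeau, P. Lucidarme, *Numerical enclosures of the optimal cost of the Kantorovitch's mass transportation problem*, Comput. Optim. Appl., doi:10.1007/s10589-015-9794-9. Statements and numbering refer to the manuscript marked as received on 4 November 2014.
6. S. Dubuc, I. Kagabo, *Numerical solutions of the mass transfer problem*, RAIRO Oper. Res. 40, 1–17, 2006.
7. L. R. Ford, D. R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.
8. N. Lahn, D. Mulchandani, S. Raghvendra, *A graph theoretic additive approximation of optimal transport*, arXiv:1905.11830, 2019.
9. S. M. Robinson, *Bounds for error in the solution set of a perturbed linear program*, Linear Algebra Appl. 6, 69–81, 1973.
10. W. Szwarc, *The transportation paradox*, Naval Res. Logist. Quart. 18, 185–202, 1971.
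11. C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
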